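# Robust Best-arm Identification in Linear Bandits: Counterexamples and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Wang, Vakili and Bogunovic on robust best-arm identification with linear rewards. It states that the best robust arm can be found, with probability $1-\delta$, from a number of samples within logarithmic factors of an instance-dependent quantity $H_{\mathrm R}$. We show that the theorem is false and that no algorithm satisfies its bound. The accompanying lower bound is false as well. We then give short proofs of two corrected upper bounds. The first keeps the stated inequality, including its constant 128, but uses a larger complexity that equals $H_{\mathrm R}$ when each arm has one perturbation. The second uses a complexity at most $H_{\mathrm R}$. It recovers the stated inequality in expectation for small $\delta$, and it matches a valid lower bound up to a constant as $\delta\to0$.

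## 1 Introduction

A decision tuned in a simulator, such as a drug dose, should still perform well when it is carried out inexactly. Wang, Vakili and Bogunovic [1] model this requirement by a linear bandit in which each arm has a finite set of perturbations. The learner samples perturbed arms and must name the arm whose worst-case reward is largest.

Their main result [1, Theorem 3] bounds the sample complexity of an algorithm called Robust RAGE in terms of $H_{\mathrm R}$, which is also presented as a lower bound [1, Theorem 1]. **We do not prove these statements at full strength, because both are false.** The quantity $H_{\mathrm R}$ charges for a single perturbation in each comparison with a rival arm. It can be too small, since the learner must first find that perturbation. It can also be too large, since several perturbations together may refute a rival more cheaply than any one of them.

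**Related Work.** Robust RAGE is derived from the RAGE algorithm of Fiez et al. [2]. Our first algorithm combines the design step and analysis of RAGE with the two elimination rules of Maximin-Racing, due to Garivier, Kaufmann and Koolen [3]. Our first counterexample is an instance of the lowest-mean testing problem [4], analyzed by the standard argument of altering the least-sampled coordinate. Camilleri et al. [5] discuss a similar gap between verifying an answer and finding it in linear bandits with safety constraints.

The valid lower bound is the usual characteristic-time bound [6, 7], and we claim no novelty for it. Degenne et al. [7] attain it asymptotically for bounded parameters, with a better leading constant than ours, using online learning, optimism and tracking. Our second algorithm instead follows Karnin's explore-then-verify scheme [8]. Its closest predecessor is the batched method of Tuynman and Degenne [9] for unstructured bandits, which also exploits the stability of the characteristic time under small changes of the means. We are not aware of an earlier correction to [1].

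**Main contributions.** Section 2 shows that the upper bound of [1] fails for every algorithm, by a factor of the dimension up to logarithms. It also shows that the lower bound fails by an unbounded factor in dimension two. Section 3 gives the two corrections. Theorem 3 is the direct replacement for the main theorem of [1], and its proof is one induction and one triangle inequality. Theorem 4 rests on the fact that the distance to a set is 1-Lipschitz. The appendices contain complete proofs, which use no result of [1].

## 2 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be a finite set of arms, each with a finite nonempty set of perturbations $\mathcal Y(x)$. We call the elements of $\mathcal Z(x)=\{x-y:y\in\mathcal Y(x)\}$ the *outcomes* of $x$, and assume that $\mathcal Z=\bigcup_x\mathcal Z(x)$ spans $\mathbb R^d$. Pulling $z\in\mathcal Z$ returns $z^\top\theta+\eta$. The noise variables are independent and satisfy $\mathbb E e^{s\eta}\le e^{s^2/2}$ for all real $s$. In lower bounds and counterexamples they are standard Gaussian.

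The robust value of an arm is $V(x)=\min_{z\in\mathcal Z(x)}z^\top\theta$. A parameter is *admissible* if $V$ has a unique maximizer $x^*$, and we assume that the true parameter is admissible. The *gap* of an arm and the *excess* of an outcome are
$$
\Delta(x)=V(x^*)-V(x),\qquad e(x,z)=z^\top\theta-V(x).
$$
Put $\Delta_{\min}=\min_{x\ne x^*}\Delta(x)$ and $\bar t=\lceil\log_2(4/\Delta_{\min})\rceil$.

An algorithm is $\delta$-PAC if, for every admissible parameter, it stops almost surely and returns $x^*$ with probability at least $1-\delta$. We write $N$ for its number of pulls. Let $\mathrm{Alt}(x)$ be the set of admissible parameters whose best arm is not $x$. We assume these sets are nonempty, since otherwise the answer is known without sampling.

A *design* is a distribution $\lambda$ on $\mathcal Z$. Write
$$
A_\lambda=\sum_z\lambda_zzz^\top,\qquad \|u\|_\lambda^2=u^\top A_\lambda u,\qquad \|v\|_{A^{-1}}^2=\sup_u\,(2v^\top u-u^\top Au).
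$$
The last quantity equals $v^\top A^+v$ on the range of $A$, where $A^+$ is the pseudoinverse, and is infinite elsewhere. It is decreasing and lower semicontinuous in $A$, so the minima over designs below are attained. The complexity defined in [1] is
$$
H_{\mathrm R}=\min_\lambda\max_{z\in\mathcal Z(x^*)}\max_{x'\ne x^*}\min_{z'\in\mathcal Z(x')}\frac{\|z-z'\|^2_{A_\lambda^{-1}}}{\max\{(z-z')^\top\theta,0\}^2},\tag{1}
$$
where a quotient with zero denominator is $+\infty$.

Theorem 3 of [1] asserts that, with probability at least $1-\delta$, Robust RAGE returns $x^*$ and
$$
N\le128(1+\varepsilon)\,\bar t\,H_{\mathrm R}\log\frac{|\mathcal Z|^2\bar t^2}{\delta^2}+\bar t\,(1+r(\varepsilon)).\tag{U}
$$
Here $\varepsilon>0$ is a fixed rounding parameter, and $r(\varepsilon)$ is $2/\varepsilon$ times the support size of the design. Theorem 1 of [1] implies that every $\delta$-PAC static strategy, meaning one whose sequence of pulls is fixed in advance, satisfies
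$$
\mathbb E_\theta N\ge2H_{\mathrm R}\log\frac1{2\delta}.\tag{L}
$$

### 2.1 Lower Bounds

We first hide one bad outcome among $d$ outcomes.

**Theorem 1 (Cost of search).** *Take two arms with $\mathcal Z(x_0)=\{0\}$ and $\mathcal Z(x_1)=\{\mathbf e_1,\dots,\mathbf e_d\}$. For $a>0$, let $\theta^0=(a,\dots,a)$ and $\theta^j=\theta^0-2a\mathbf e_j$. The best arm is $x_1$ under $\theta^0$. Under each $\theta^j$ with $j\ge1$, it is $x_0$, with $\Delta_{\min}=a$ and $H_{\mathrm R}=a^{-2}$.*

*Let $0<\gamma\le1/2$. Suppose an algorithm returns $x_0$ with probability at most $\gamma$ under $\theta^0$, and returns $x_0$ within $n$ pulls with probability at least $1-\gamma$ under each of $\theta^1,\dots,\theta^d$. Then*
$$
n\ge\frac d2\,H_{\mathrm R}\log\frac1{2.4\gamma}.
$$

**Corollary 1.** *Fix $\varepsilon>0$. For all sufficiently large $d$ and all $\delta\le1/4$, no algorithm has the guarantee (U) on all of $\theta^0,\dots,\theta^d$ with $a=1/d$.*

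Claim 1 in Appendix D of [1] contains the step that fails. The design there controls the variance of the rival's *nearest* outcome, whereas elimination needs an outcome of *low reward*. These need not be the same outcome.

We replace $H_{\mathrm R}$ by two quantities, one on each side of it.

**Definition 1.** Let $D_\lambda(u,x)=\inf_{\theta'\in\mathrm{Alt}(x)}\|u-\theta'\|_\lambda$, and set
$$
H_*=\Big(\max_\lambda D_\lambda(\theta,x^*)\Big)^{-2},
$$
$$
H_+=\min_\lambda\max_{z\in\mathcal Z(x^*)}\max_{x'\ne x^*}\max_{z'\in\mathcal Z(x')}\frac{\|z-z'\|^2_{A_\lambda^{-1}}}{\max\{\Delta(x'),\,e(x^*,z),\,e(x',z')\}^2}.
$$
The maximum over $\lambda$ exists because $D_\lambda^2$ is an infimum of linear functions of $\lambda$, and is therefore upper semicontinuous.

**Proposition 1.** *We have $H_*\le H_{\mathrm R}\le H_+\le4d/\Delta_{\min}^2$. If each arm has one perturbation, then $H_+=H_{\mathrm R}$.*

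**Theorem 2 (Valid lower bound; cf. [6, 7]).** *Every $\delta$-PAC algorithm satisfies $\mathbb E_\theta N\ge2H_*\log\frac1{2.4\delta}$.*

In this theorem, $H_*$ cannot be replaced by any positive constant multiple of $H_{\mathrm R}$.

**Proposition 2.** *For $0<a<1$, take $\mathcal Z(x_0)=\{(1,0)\}$, $\mathcal Z(x_1)=\{(1-a,1),(1-a,-1)\}$ and $\theta=(1,0)$. Then $H_{\mathrm R}\ge a^{-2}$, but some $\delta$-PAC static strategy has $\mathbb E_\theta N\le C\log(2/\delta)$, where $C$ is an absolute constant. Hence, for every $\delta<1/2$, (L) fails when $a$ is small.*

A change of measure requires an alternative close to $\theta$, that is, an upper bound on $D_\lambda(\theta,x^*)$. Appendix A of [1] drops constraints on the alternative, which bounds this distance from below instead.

## 3 Algorithms

Let $r$ bound the support size of the designs used. By Carathéodory's theorem, one can always arrange $r\le\min\{|\mathcal Z|,\,d(d+1)/2+1\}$ without changing the matrices $A_\lambda$.

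Both algorithms use the routine $\mathrm{Sample}(\lambda,n)$. It pulls each $z$ exactly $\lceil n\lambda_z\rceil$ times and returns the minimum-norm least-squares estimate from these pulls alone. It makes at most $n+r$ pulls. Since each call uses fresh samples, the following standard bounds apply conditionally on the past.

**Lemma 1.** *Let $\hat\theta=\mathrm{Sample}(\lambda,n)$ and $n,s,\rho>0$.*

*(a) If $\|v\|^2_{A_\lambda^{-1}}\le\rho$, then $\mathbb P\big(v^\top(\hat\theta-\theta)>s\big)\le e^{-ns^2/(2\rho)}$.*

*(b) $\mathbb P\big(\|\hat\theta-\theta\|_\lambda>s\big)\le2^{d/2}e^{-ns^2/4}$.*

### 3.1 Robust Elimination Algorithm

Our first algorithm makes two changes to Robust RAGE. It estimates the differences between all surviving outcomes, and it discards individual outcomes as well as arms. An arm or outcome is *active* in round $t$ if it occurs in a pair of $S_t$.

**Algorithm 1.** Start with $S_1=\{(x,z):x\in\mathcal X,\ z\in\mathcal Z(x)\}$. For $t=1,2,\dots$:

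1. If only one arm is active, return it.
2. Let $\lambda_t$ attain $\rho_t=\min_\lambda\max_{z,z'\text{ active}}\|z-z'\|^2_{A_\lambda^{-1}}$.
3. Set $\hat\theta=\mathrm{Sample}\big(\lambda_t,\ 2^{2t+1}\rho_t\log(2t^2|\mathcal Z|^2/\delta)\big)$.
4. For each active arm, set $\hat V(x)=\min\{z^\top\hat\theta:(x,z)\in S_t\}$.
5. Let $S_{t+1}$ consist of the pairs $(x,z)\in S_t$ such that
$$
\max_{x'\text{ active}}\hat V(x')-\hat V(x)\le2^{-t}\quad\text{and}\quad z^\top\hat\theta-\hat V(x)\le2^{-t}.
$$

**Theorem 3.** *Suppose that $|z^\top\theta|\le1$ for all $z\in\mathcal Z$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns $x^*$ and*
$$
N\le128\,\bar t\,H_+\log\frac{2|\mathcal Z|^2\bar t^2}{\delta}+\bar t\,r.
$$

For $\delta\le1/2$ and $\varepsilon\le2$, this gives (U) with $H_+$ in place of $H_{\mathrm R}$. The bound on the means only starts the induction. The argument in [1] likewise needs all gaps to be at most 2 in its first round. The proof is in Appendix C.

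### 3.2 Robust Verification Algorithm

Our second algorithm guesses an arm and a design from a pilot estimate, then tests the guess on fresh data. The Kiefer–Wolfowitz theorem [10] provides a design $\lambda^G$ with $A_{\lambda^G}$ invertible and
$$
\|z\|^2_{A_{\lambda^G}^{-1}}\le d\quad\text{for all }z\in\mathcal Z.\tag{2}
$$

**Algorithm 2.** For $t=1,2,\dots$, put $n_t=2^tr$ and $\beta_t=2d+4\log\big((t+1)^2/\delta\big)$.

1. Set $\tilde\theta=\mathrm{Sample}(\lambda^G,n_t)$.
2. Choose $(\lambda_t,\hat x_t)$ to maximize $D_\lambda(\tilde\theta,x)$.
3. Set $\hat\theta=\mathrm{Sample}(\lambda_t,n_t)$.
4. If $n_tD_{\lambda_t}(\hat\theta,\hat x_t)^2>\beta_t$, return $\hat x_t$.

The *static version* allows only $\lambda=\lambda^G$ in step 2, so its sequence of pulls is fixed in advance.

**Theorem 4.** *Algorithm 2 is $\delta$-PAC for every $\delta\in(0,1)$. Put $H=H_*$ and $k=\lceil\log_2(1+128H)\rceil$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
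$$
N\le220\,H\log\frac{(k+1)^2}{\delta}+1440\,dH\log\frac{4|\mathcal Z|}{\gamma}+10r.\tag{3}
$$
*Moreover, $\mathbb E_\theta N$ is at most the right side of (3) at $\gamma=1/e$. The same statements hold for the static version with $H=D_{\lambda^G}(\theta,x^*)^{-2}$.*

The proof is in Appendix D and needs no bound on $\theta$. The theorem has three consequences.

- **(U) holds in expectation for small $\delta$.** When $\bar t\ge1$, the right side of (U) is at least $256H_{\mathrm R}\log(1/\delta)$. Since $H_*\le H_{\mathrm R}$, it exceeds $\mathbb E_\theta N$ once $\delta$ is below a threshold depending on the instance.
- **The leading term is optimal up to a constant.** This follows from Theorem 2 as $\delta\to0$.
- **The factor $d$ cannot be removed in general.** The instances $\theta^1,\dots,\theta^d$ of Theorem 1 have $H_*=H_{\mathrm R}$. On them, any algorithm that returns the right arm with probability $1-\gamma$ by a given deadline needs a deadline of order $dH_*\log(1/\gamma)$, if it is $\delta$-PAC with $\delta\le\gamma\le1/4$.

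## 4 Conclusions

The quantity $H_{\mathrm R}$ gives neither of the two bounds claimed for it. The high-probability guarantee holds for a modified elimination algorithm once $H_{\mathrm R}$ is enlarged to $H_+$. The expected sample complexity at high confidence is governed by the smaller quantity $H_*$. Our first counterexample uses an arm with $d$ perturbations. We leave open whether some algorithm achieves (U) up to logarithms and a factor depending only on $\max_x|\mathcal Y(x)|$.

## A Lower Bound Proofs

We use the change-of-measure inequality [11, Lemma 1], combined with the bound $\mathrm{kl}(\gamma,1-\gamma)\ge\log\frac1{2.4\gamma}$ from the same paper, in the following form.

Let the noise be standard Gaussian, and let $\sigma$ be a stopping time that is almost surely finite under $\theta$ and $\theta'$. Let $N_z(\sigma)$ count the pulls of $z$ up to time $\sigma$. Suppose an event determined by time $\sigma$ has probability at most $\gamma\le1/2$ under one of the two parameters and at least $1-\gamma$ under the other. Then
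$$
\frac12\sum_z\mathbb E_\theta[N_z(\sigma)]\,\big(z^\top(\theta-\theta')\big)^2\ge\log\frac1{2.4\gamma}.\tag{4}
$$

### A.1 Proof of Theorem 1 and Corollary 1

We always have $V(x_0)=0$. Also $V(x_1)=a$ under $\theta^0$, and $V(x_1)=-a$ under $\theta^j$ for $j\ge1$. Under $\theta^j$, only $z'=\mathbf e_j$ has a positive denominator in (1), so
$$
H_{\mathrm R}=\min_\lambda\frac1{\lambda_{\mathbf e_j}a^2}=a^{-2}.
$$
Since $\mathrm{Alt}(x_0)$ is the open positive orthant, $D_\lambda(\theta^j,x_0)^2=\lambda_{\mathbf e_j}a^2$. Thus $H_*=a^{-2}$ as well.

Let $\sigma=\min\{N,\lfloor n\rfloor\}$, and choose $j$ with $\mathbb E_{\theta^0}N_{\mathbf e_j}(\sigma)\le n/d$. The parameters $\theta^0$ and $\theta^j$ differ only in coordinate $j$, by $2a$. Apply (4) to the event that $x_0$ is returned within $n$ pulls. This gives
$$
\frac{2a^2n}{d}\ge\log\frac1{2.4\gamma},
$$
which proves the theorem.

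For the corollary, take $a=1/d$ with $d\ge2$, and let $\delta\le1/4$. Under each of $\theta^1,\dots,\theta^d$,
$$
H_{\mathrm R}=d^2,\qquad \bar t=\lceil\log_2(4d)\rceil,\qquad|\mathcal Z|=d+1,\qquad r(\varepsilon)\le2(d+1)/\varepsilon.
$$
The right side of (U) is therefore at most $n=C_\varepsilon d^2(\log d)^2\log(1/\delta)$, where $C_\varepsilon$ depends only on $\varepsilon$. An algorithm with the guarantee (U) satisfies the hypotheses of the theorem with this $n$ and $\gamma=\delta$. Since $\log\frac1{2.4\delta}\ge\frac13\log\frac1\delta$ for $\delta\le1/4$, we obtain $C_\varepsilon(\log d)^2\ge d/6$. This is false for large $d$. ∎

### A.2 Proof of Proposition 1

By (2) and the triangle inequality, the design $\lambda^G$ makes every numerator in $H_+$ at most $4d$. Every denominator is at least $\Delta_{\min}^2$, so $H_+\le4d/\Delta_{\min}^2$.

In (1), choose $z'$ with $e(x',z')=0$. Then
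$$
(z-z')^\top\theta=\Delta(x')+e(x^*,z)\ge\max\{\Delta(x'),e(x^*,z),e(x',z')\},
$$
so $H_{\mathrm R}\le H_+$. If each arm has one perturbation, all excesses vanish and the two definitions coincide.

Finally, let $\lambda$ attain $H_{\mathrm R}$, and let $\theta'\in\mathrm{Alt}(x^*)$ have best arm $x'$. Choose $z\in\mathcal Z(x^*)$ to minimize $z^\top\theta'$. Then $(z-z')^\top\theta'<0$ for every $z'\in\mathcal Z(x')$. Take the $z'$ that attains the inner minimum in (1), and put $v=z-z'$. By Cauchy–Schwarz,
$$
0<v^\top\theta\le v^\top(\theta-\theta')\le\|v\|_{A_\lambda^{-1}}\|\theta-\theta'\|_\lambda\le\sqrt{H_{\mathrm R}}\,(v^\top\theta)\,\|\theta-\theta'\|_\lambda.
$$
Hence $D_\lambda(\theta,x^*)\ge H_{\mathrm R}^{-1/2}$, and so $H_*\le H_{\mathrm R}$. ∎

### A.3 Proof of Theorem 2

We may assume that $\delta<1/2.4$ and $\mathbb E_\theta N<\infty$. For $\theta'\in\mathrm{Alt}(x^*)$, apply (4) with $\sigma=N$ to the event that $x^*$ is returned. It shows that $\mathbb E_\theta N>0$ and that, for the design $\lambda_z=\mathbb E_\theta N_z(N)/\mathbb E_\theta N$,
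$$
\tfrac12\,\mathbb E_\theta[N]\,\|\theta-\theta'\|_\lambda^2\ge\log\frac1{2.4\delta}.
$$
Take the infimum over $\theta'$ and use $D_\lambda(\theta,x^*)^2\le1/H_*$. ∎

### A.4 Proof of Proposition 2

Under a parameter $u$, we have $V(x_0)-V(x_1)=au_1+|u_2|$. Thus $x_0$ is best under $\theta$, and $x_1$ is best under $-\theta$.

The two differences in (1) are $v=(a,\pm1)$, and both satisfy $v^\top\theta=a$. Every design has $\|\mathbf e_2\|_\lambda\le1$, so $\|v\|_{A_\lambda^{-1}}\ge|v^\top\mathbf e_2|=1$. Hence $H_{\mathrm R}\ge a^{-2}$.

On the other hand, every $u\in\mathrm{Alt}(x_0)$ has $u_1<0$. Since $\mathbf e_1\in\mathcal Z$, inequality (2) gives
$$
1<\mathbf e_1^\top(\theta-u)\le\sqrt2\,\|\theta-u\|_{\lambda^G}.
$$
Now apply Theorem 4, whose proof does not use this proposition, to the static version of Algorithm 2. Here $H\le2$, $d=2$ and $r\le|\mathcal Z|=3$, which gives the stated bound. ∎

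## B Proof of the Concentration Bounds

Let the rows of the matrix $W$ be the pulled outcomes, and let $P$ be the orthogonal projection onto its column space. Write $\eta$ for the noise vector. Then
$$
B:=W^\top W\succeq nA_\lambda,\qquad W(\hat\theta-\theta)=P\eta.
$$

For (a), the vector $v$ lies in the range of $B$. Put $w=WB^+v$, so that $v=W^\top w$ and $Pw=w$. Then $v^\top(\hat\theta-\theta)=w^\top\eta$ and $\|w\|_2^2=v^\top B^+v\le\rho/n$. The sub-Gaussian Chernoff bound gives (a).

For (b), we average over an independent standard Gaussian vector $g$, as in [12]:
$$
\mathbb E\,e^{\|P\eta\|_2^2/4}=\mathbb E\,e^{\eta^\top Pg/\sqrt2}\le\mathbb E\,e^{\|Pg\|_2^2/4}=2^{\operatorname{rank}(P)/2}\le2^{d/2}.
$$
Since $n\|\hat\theta-\theta\|_\lambda^2\le\|P\eta\|_2^2$, Markov's inequality gives (b). ∎

## C Proof of Elimination Algorithm Complexity

Apply Lemma 1(a) with $s=2^{-t}$ to each ordered pair of distinct active outcomes in each round. The failure probabilities sum to at most $\sum_t\delta/(2t^2)<\delta$. So, with probability at least $1-\delta$, in every round $t$ the errors $z^\top(\hat\theta-\theta)$ of all active outcomes lie in one interval $I_t$ of length $2^{-t}$. We work on this event.

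**The induction.** We claim that, for every $S_t$ the algorithm constructs:

- (i) $x^*$ is active, and each active arm retains all its pairs of zero excess;
- (ii) every $(x,z)\in S_t$ has $\Delta(x)\le2^{2-t}$ and $e(x,z)\le2^{2-t}$.

Both hold for $t=1$, because the means lie in $[-1,1]$.

Suppose they hold in a round $t$ that reaches step 2. By (i), the true values $V(x)$ of active arms, and their maximum $V(x^*)$, can be computed from the pairs in $S_t$ alone. If each of several numbers is shifted by an amount in $I_t$, then their minimum and maximum are also shifted by amounts in $I_t$. Hence
$$
\hat V(x)-V(x)\in I_t,\qquad \max_{x'\text{ active}}\hat V(x')-V(x^*)\in I_t.
$$
The two quantities tested in step 5 are therefore within $2^{-t}$ of $\Delta(x)$ and $e(x,z)$, respectively. A true value of zero passes its test, which gives (i) for $t+1$. Any true value that passes is at most $2^{1-t}$, which gives (ii).

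**The count.** If round $t$ reaches step 2, some arm other than $x^*$ is active. By (ii), $\Delta_{\min}\le2^{2-t}$, so $t\le\bar t$. The algorithm therefore stops, and by (i) it returns $x^*$.

Let $\lambda$ attain $H_+$, and measure distances by $\|\cdot\|_{A_\lambda^{-1}}$. Split the pairs of $S_t$ into those of $x^*$ and those of the other arms. By (ii), each outcome in the first group is within $2^{2-t}\sqrt{H_+}$ of each outcome in the second. Both groups are nonempty, so any two active outcomes are within twice this distance. Thus $\rho_t\le2^{6-2t}H_+$, and round $t$ makes at most
$$
2^{2t+1}\,2^{6-2t}H_+\log\frac{2t^2|\mathcal Z|^2}{\delta}+r\le128H_+\log\frac{2\bar t^2|\mathcal Z|^2}{\delta}+r
$$
pulls. Summing over at most $\bar t$ rounds proves Theorem 3. ∎

## D Proof of Verification Algorithm Complexity

Let $\lambda^*$ maximize $D_\lambda(\theta,x^*)$ over the designs allowed in step 2, and write $D=H^{-1/2}$ for the maximum. The argument covers both versions of the algorithm.

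**Correctness.** If $\hat x_t\ne x^*$, then $\theta\in\mathrm{Alt}(\hat x_t)$, so $D_{\lambda_t}(\hat\theta,\hat x_t)\le\|\hat\theta-\theta\|_{\lambda_t}$. By Lemma 1(b), the probability of returning a wrong arm in round $t$ is at most
$$
2^{d/2}e^{-\beta_t/4}\le\frac{\delta}{(t+1)^2}.
$$
These probabilities sum to less than $\delta$.

**Stopping.** Put
$$
M=22H\log\frac{(k+1)^2}{\delta}+144\,dH\log\frac{4|\mathcal Z|}{\gamma},
$$
and let $T\ge1$ be the first index with $n_T\ge M$. Condition on reaching round $T$. By (2) and Lemma 1, the inequalities
$$
\max_{z\in\mathcal Z}|z^\top(\tilde\theta-\theta)|\le D/6,\qquad\|\hat\theta-\theta\|_{\lambda_T}\le D/6\tag{5}
$$
hold in that round except with probability
$$
2|\mathcal Z|e^{-n_T/(72dH)}+2^{d/2}e^{-n_T/(144H)}\le2|\mathcal Z|\Big(\frac{\gamma}{4|\mathcal Z|}\Big)^2+\Big(\frac{\sqrt2\,\gamma}{4|\mathcal Z|}\Big)^d\le\gamma.
$$

Assume (5). Its first inequality gives $\|\tilde\theta-\theta\|_\lambda\le D/6$ for every design $\lambda$. The function $D_\lambda(\cdot,x)$ is a distance to a set, so it is 1-Lipschitz for $\|\cdot\|_\lambda$. Together with the choice made in step 2, this yields
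$$
D_{\lambda_T}(\hat\theta,\hat x_T)\ge D_{\lambda_T}(\tilde\theta,\hat x_T)-\frac D3\ge D_{\lambda^*}(\tilde\theta,x^*)-\frac D3\ge\frac D2.
$$
The algorithm therefore stops in round $T$ provided that $n_T>4H\beta_T$. To check this, use $\log(T+1)\le\log(k+1)+2^{T-k}$ and $2^k\ge128H$:
$$
4H\beta_T\le8dH+16H\log\frac{(k+1)^2}{\delta}+32H\,2^{T-k}<\frac34M+\frac14n_T\le n_T.
$$

**The count.** Since $n_T\le2\max\{M,r\}$, the first $T$ rounds make at most
$$
\sum_{t=1}^T2(n_t+r)=2r\,(2^{T+1}-2+T)\le5n_T\le10M+10r
$$
pulls. This proves (3). As $\gamma$ is arbitrary, the algorithm stops almost surely.

Finally, write the right side of (3) as $b+c\log(1/\gamma)$, where $b$ and $c$ do not depend on $\gamma$. Then $\mathbb P(N>b+cs)\le e^{-s}$ for every $s>0$. Integrating gives $\mathbb E_\theta N\le b+c$, which is the right side of (3) at $\gamma=1/e$. ∎
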